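# Noise Statistics Oblivious List Regression With Almost n − p Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression model with $n$ observations and $p$ unknowns cannot tolerate more than $n-p$ outliers. Efficient robust regression techniques with noise guarantees stop far short of this limit, and many of them need the noise variance or the number of outliers. This article shows that the limit can be approached when the design matrix can be chosen. For every $\eta>0$, we construct designs and a polynomial time algorithm that tolerate $n-p-\eta n$ adversarial outliers of unbounded magnitude. The algorithm receives no noise statistics. It returns a list of constant size, one member of which has error at most a constant times the inlier noise. A list is unavoidable beyond $(n-p)/2$ outliers, and a gap proportional to $n-p$ is necessary. When the errors are independent of the design, the list can be reduced to one estimate, and residual ratio thresholding then identifies sufficiently large outliers exactly.

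## I. Introduction

Robust regression techniques are judged by the number of outliers they tolerate, their sensitivity to inlier noise, their running time and the prior knowledge they need. Kallummil and Kalyani [1] addressed the last point. They used residual ratios to stop the greedy algorithm GARD [2] without noise statistics. They also observed that $n-p$ outliers is an absolute limit, and that it is not known how much of the range below this limit their guarantees cover.

This article asks how much of that range is available to any efficient, noise stable and noise statistics oblivious method. We allow the design to be chosen, as it is in error correction over the reals [3]. We show that essentially the whole range is available.

### A. Notations used in this article

$\|x\|_q$ is the $l_q$ norm and $\|x\|_0$ counts nonzero entries. For $x,x'\in\mathbb R^m$, put
$$\|x\|=\frac{\|x\|_2}{\sqrt m},\qquad \operatorname{dis}(x,x')=\frac1m\sum_i\min(1,|x_i-x_i'|).$$
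Thus $\operatorname{dis}$ is a metric and $\operatorname{dis}(x,x')\le\|x-x'\|$. A *constant* may depend on $\eta$ and on the parameters of the lemma in which it occurs, but not on $n$, $p$ or the data. The letters $c,C$ denote positive constants that may change between occurrences. Throughout, $n$ is larger than a suitable constant.

### B. Linear regression with arbitrary outliers

We observe
$$y=X\beta+w+g,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ has full column rank, $w$ is the inlier noise, and $g$ has $k_g=\|g\|_0$ nonzero entries. Both $w$ and $g$ may depend on $X$, $\beta$ and the algorithm.

Some nonzero vector of $\operatorname{span}(X)$ has at most $n-p+1$ nonzero entries. Splitting its support in two shows that $\beta$ is not identifiable once more than $(n-p)/2$ outliers are allowed. Beyond this point one must return a list. A list has *gain* $C$ against $k$ outliers if, for every decomposition (1) with $k_g\le k$, some member $\hat\beta$ satisfies $\|X(\hat\beta-\beta)\|_2\le C\|w\|_2$, up to the working precision.

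### C. Prior art on robust regression with many outliers

Earlier techniques fall into three categories.

The first returns one estimate. Convex programming [3], [4] and hard thresholding [5] tolerate a constant fraction of outliers on random designs. For least absolute deviation (LAD) on Gaussian designs, this fraction is at most about $0.239$ [6]. The guarantees in [1], [2] assume $\delta_{k_g}^2<g_{\min}/(2\|g\|_2)$. Here $g_{\min}$ is the smallest outlier magnitude, and $\delta_{k_g}$ is the largest cosine between $\operatorname{span}(X)$ and a coordinate subspace of dimension $k_g$. Since $\delta_{k_g}^2\ge p/n$, this forces $k_g<n^2/(4p^2)$.

The second category is list decodable regression [7]. It tolerates a majority of outliers, even with corrupted predictors. However, it uses a number of samples that is a large power of $p$.

The third category is algebraic. Complex Reed–Solomon codes can be list decoded from about $n-\sqrt{np}$ errors in exact arithmetic [8], [9]. Their submatrices can be exponentially ill conditioned [10], so this does not give bounded gain. Over finite fields, the limit $n-p$ was approached for codes whose symbols are blocks [11], and recently for Reed–Solomon codes over prime fields [12]. Those results involve no inlier noise.

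To the best of our knowledge, no earlier polynomial time method with bounded gain approaches even $n-\sqrt{np}$ adversarial outliers for general $p/n$, on any design.

### D. Unknown noise statistics

When outliers are a minority, the noise level can be estimated or eliminated from the tuning [1], [13]. With an adversarial majority, it is not identifiable. The same $y$ may have several decompositions (1) whose noise levels differ by arbitrary factors. An oblivious algorithm must serve all of them with one list. Part of our task is to prove that a list of constant size can do this.

### E. Contribution of this article

Our main result, Theorem 3, gives designs and a polynomial time algorithm with **constant list size and constant gain against $n-p-\eta n$ arbitrary outliers**. For $p=n/10$, it tolerates $89\%$ outliers, whereas the noiseless radius $n-\sqrt{np}$ is about $68\%$. Theorem 4 is a matching converse. Thus, for $p/n$ bounded away from one, the condition $\lim(p+k_g)/n<1$ considered in [1] describes exactly what is achievable.

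Several ingredients are borrowed.

- The design is an algebraic geometry code [14], placed on a surface whose spectral gap comes from an expander graph, as in [15].
- Decoding through a differential equation appears in [11]. The interpolation with unobserved derivatives and its dimension count (Lemma 4) adapt the idea of [12].
- Local lists are joined by methods from expander code decoding [16] and a threshold rank argument [17].

The new steps concern inlier noise. They are a stable form of zero counting (Lemma 2), a covering bound for approximate solutions of differential equations (Lemma 5), list recovery over the reals (Lemma 6), and a list size bound that holds across all noise levels (Theorem 2).

The results do not apply to an arbitrary given design. The constants come partly from compactness and are far too large for practice, so we report no simulations.

### F. Organization of this article

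Section II constructs the design and Section III develops its properties. Section IV gives the algorithm and Section V its guarantees. Most proofs are in the appendices.

## II. The Design Matrix

We use two published results on expanders and random subspaces.

**Fact 1** (Margulis, Gabber–Galil; [18, Thm. 8.2]). For every square $N$, there are explicit permutations $\pi_1,\dots,\pi_4$ of $N$ points with the following property. The 8-regular multigraph with edges $\{v,\pi_jv\}$ has all nontrivial eigenvalues at most $5\sqrt2$ in modulus.

**Fact 2** (Kashin, Garnaev–Gluskin; [19, Thm. 2.12]). Fix $D\ge2$. Let $\mathcal K_D$ be the kernel of a random $N\times DN$ sign matrix. With probability $1-o(1)$, every $A\in\mathcal K_D$ satisfies $\|A\|_1\ge c\sqrt N\|A\|_2$.

### A. A Riemann surface built from an expander

Let $\mathcal A=\{\pm j\pm\mathrm i:1\le j\le4\}$, a set of 16 complex numbers. Put $\pi_a=\pi_j$ if $\operatorname{Re}a=j$, and $\pi_a=\pi_j^{-1}$ if $\operatorname{Re}a=-j$. Let $\Pi(z)=\prod_{a\in\mathcal A}(z-a)$.

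Let $\Omega$ be the Riemann sphere with the 16 open discs $|z-a|<\varepsilon$ removed. Take $N$ copies of $\Omega$, called *sheets*. For $|\omega|=1$, identify $a+\varepsilon\omega$ on sheet $v$ with $-a+\varepsilon/\omega$ on sheet $\pi_av$.

The result is a compact connected Riemann surface $\Sigma$. It is an unramified covering of the surface $\Sigma_1$ obtained with $N=1$. We write $f_v$ for the restriction of a function $f$ to sheet $v$. We view $A\in\mathbb R^{DN}$ as a tuple $(A_v)$ of real polynomials of degree less than $D$.

**Lemma 1.** There is an absolute rational $\varepsilon>0$ such that, for every $D$, there is a linear map $A\mapsto f^A$ into the meromorphic functions on $\Sigma$ with these properties.

a) $f^A$ is real on the real axes. Its only poles are at the points $\infty$, and they have order at most $D+15$.

b) The polynomial part of $f_v^A$ at $\infty$ has quotient $A_v$ on division by $\Pi$.

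c) $\sum_v\max_Z|f_v^A|^2\le C\|A\|_2^2$ for each fixed compact $Z\subset\Omega\setminus\{\infty\}$.

d) If all $A_v$ are equal, then $f^A$ is lifted from a function on $\Sigma_1$ that does not depend on $N$.

e) Taylor coefficients of bounded order at fixed rational points are computable in time polynomial in $N$ and the number of bits.

*Proof.* See Appendix A.

Let $\xi$ be the function given by $A_v=1$ for all $v$. Let $\mathcal P\subset\Sigma_1$ consist of $\infty$ and the zeros of $d\xi$. Fix a rational $z_0\notin\mathcal P$. For a large rational $\lambda_0$, the function $t=\lambda_0(\xi-\xi(z_0))$ maps a neighbourhood $U$ of $z_0$ conformally onto $|t|<4$. We may assume that $\overline U$ lies in the interior of $\Omega$ and avoids $\mathcal P$.

Derivatives $f^{(j)}$ and Taylor coefficients will be taken with respect to $t$. Since $t$ is defined on all of $\Sigma$, derivatives of meromorphic functions are again meromorphic on $\Sigma$.

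Let $\mathsf D_0$ be the zero divisor of $d\xi$ plus the sum of the points of $\mathcal P$. Its degree $c_0$ is an absolute constant. Let $\mathcal F(D,j)$ be the space of meromorphic functions whose poles are bounded by the pullback of $D\cdot\infty+j\mathsf D_0$. Both indices add under multiplication, and differentiation raises $j$ by one. A nonzero member has at most $(D+c_0j)N$ poles, and hence at most that many zeros.

Let $Z$ be the union of $\overline U$ and a fixed circle that surrounds all 16 discs and avoids $\mathcal P$. Put $|f|_v=\max_Z|f_v|$.

### B. Parameters and definition of the design

Fix $\eta\in(0,1)$ and let $1\le p\le(1-\eta)n$. Choose, in this order:

- $\kappa\le\eta/13$ with $1/\kappa$ an integer;
- an integer $d$ with $d^{\kappa/(1+\kappa)}>30\kappa^{-3}$;
- $s=d^3/\kappa$ and $\ell=(1+3\kappa)s$;
- a multiple $B$ of $4/\kappa$ with $\kappa B\ge(2c_0+8)d+46$.

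A power $\Delta$ of 64 and a rational $\kappa B\Delta\times B\Delta$ matrix $G$ are chosen last, in Appendix F. They depend only on $\eta$.

We may assume $n=BN$ with $N=\Delta m^2$. For other $n$, use the largest smaller value of this form and append $o(n)$ zero rows, which the algorithm ignores. It then suffices to treat observations with at least $p+12\kappa n$ inliers. In particular, $p+12\kappa n\le n$. Put
$$D=\lceil(p+3\kappa n)/N\rceil,\qquad D'=\kappa sB.$$
Then $DN\le p+4\kappa n$ and $D\le B$. Since $D$ takes boundedly many values, constants may depend on it.

Fix $B$ distinct rational points of $U$ with coordinates $t_1,\dots,t_B\in[-1,1]$. Their copies on the $N$ sheets are the $n$ *sample points*. A vector $x\in\mathbb R^n$ therefore has one block $x_v\in\mathbb R^B$ for each sheet. Let $E$ be the matrix that sends $A\in\mathbb R^{DN}$ to the values of $f^A$ at the sample points. Let $\tilde E$ be a rational approximation with entrywise error at most $2^{-n}$.

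Take the $\Delta$-regular power of the graph of Fact 1 on $m^2$ vertices, and form its bipartite double cover. It has $N$ edges, which we identify with the sheets in any order. For a node $u$ of this bipartite graph, let $x_u\in\mathbb R^{B\Delta}$ collect the blocks on its edges. Define
$$\mathcal T=\{x:Gx_u=0\text{ for every node }u\}.$$
This space has codimension at most $2\kappa n$.

Draw $\mathcal K_D$ and $\mathcal K_{D'}$, and assume from now on that both satisfy Fact 2. This is the only randomness in the construction. Lemma 3 shows that $\tilde E$ is injective on $\mathcal K_D$. Hence $\tilde E\mathcal K_D\cap\mathcal T$ has dimension at least $DN-3\kappa n\ge p$.

**Definition 1.** Let $\mathcal C$ be a $p$-dimensional rational subspace of $\tilde E\mathcal K_D\cap\mathcal T$. The design $X$ is a rational orthogonal basis of $\mathcal C$ whose columns have $l_2$ norms in $[1,2]$.

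In particular, $\|\hat\beta-\beta\|_2\le\|X(\hat\beta-\beta)\|_2$. It therefore suffices to estimate $x=X\beta\in\mathcal C$.

## III. Properties of the Design

The algorithm first finds a differential equation that every good fit to $y$ nearly satisfies. This equation leaves few possibilities on each sheet. The constraints in $\mathcal T$ then join the local possibilities into a few global ones.

### A. Stable zero counting

Call $f$ *$(r,\tau)$-flat* at a sample point if its Taylor coefficients of orders $0,\dots,r-1$ there have modulus at most $\tau$. A function with more zeros than poles vanishes identically. The next lemma is a stable version of this fact, with a constant independent of $N$.

**Lemma 2.** Fix integers $D_1,j\ge0$ and $r\ge1$, and fix $\delta>0$. Suppose $f\in\mathcal F(D_1,j)$ is $(r,\tau)$-flat at $(D_1+c_0j+1)N/r$ or more sample points. Then $|f|_v\le C\tau$ on all but $\delta N$ sheets.

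**Lemma 3.** a) Fix $r\ge1$ and $D_1\in\{D,D'\}$. There is a constant $c$ such that, if $A\in\mathcal K_{D_1}$ and $\|A\|_2\ge\sqrt N/2$, then $f^A$ is $(r,c)$-flat at fewer than $(D_1+16)N/r$ sample points.

b) There is a constant $K\ge1$, independent of $\Delta$ and $G$, with the following property. If $0\ne A\in\mathcal K_D$ and $x=\tilde EA$, then $\|A\|_2\le K\sqrt N\|x\|$ and
$$\#\{i:|x_i|\le\|x\|/K\}<p+5\kappa n.\tag{2}$$

*Proof.* Both lemmas are proved in Appendix B.

### B. Interpolation with unobserved derivatives

Put $\varsigma=\sum_{j=1}^d1/j$ and $W=(1+\kappa)sd/\varsigma$. Let $\mathcal M$ consist of the vectors $\mu=(\mu_0,\dots,\mu_d)$ of nonnegative integers with
$$\mu_0<\kappa s,\qquad\sum_{j\ge1}j\mu_j\le W,\qquad\sum_{j\ge1}\mu_j\le(1+2\kappa)s.$$
We consider polynomials in $Y_0,\dots,Y_d$ of the form
$$Q=\sum_{\mu\in\mathcal M}f^{A_\mu}Y^\mu,\qquad A_\mu\in\mathcal K_{D'}.$$
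They have total degree at most $\ell$. Write $Q[f]=Q(f,f',\dots,f^{(d)})$.

Consider a sample point with coordinate $t_\circ$ and observation $y_\circ$. Substitute
$$t=t_\circ+T,\qquad Y_0=y_\circ-\sum_{j=1}^d\frac{(-T)^j}{j!}Y_j+T^{d+1}F\tag{3}$$
into $Q$, where $F$ is a new variable. The *interpolation conditions* require the result to be divisible by $T^s$ at every sample point. They are linear and homogeneous in $(A_\mu)$.

**Lemma 4.** The number of interpolation conditions is less than $|\mathcal M|\dim\mathcal K_{D'}$.

*Proof.* See Appendix C.

### C. Approximate solutions on one sheet

Let $\mathcal H_R$ be the set of holomorphic functions on $|t|<4$ that are real on the real axis and bounded by $R$. Put $|f|_*=\max_{|t|\le2}|f|$. Let $\mathcal Q_R$ be the set of polynomials $Q=\sum a_\mu Y^\mu$ in $Y_0,\dots,Y_d$ of degree at most $\ell$, with all $a_\mu\in\mathcal H_R$ and $\max_\mu|a_\mu|_*\ge1/R$.

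A *$\gamma$-list* is a subset of $\gamma\mathbb Z^B\cap[-R-1,R+1]^B$ with at most $\gamma^{-2d-3}$ members. The exponent $2d+3$ is much smaller than the block length $B$.

**Lemma 5.** Fix $R\ge1$, an integer $H$, and $0<\gamma_0<1/R$. There are rationals $\gamma_1>\dots>\gamma_H$ in $(0,\gamma_0)$, and for each $Q\in\mathcal Q_R$ there are $\gamma_h$-lists $\Lambda_h(Q)$, with the following property. Suppose $f\in\mathcal H_R$ and $|Q[f]|_*\le\gamma_H$. Then, for all but $(d+1)(\ell+1)$ values of $h\in\{1,\dots,H\}$, the vector $(f(t_1),\dots,f(t_B))$ is within $l_\infty$ distance $\gamma_h/2$ of $\Lambda_h(Q)$.

*Proof.* See Appendix D.

### D. Joining the local lists

**Lemma 6.** For each $\rho\in(0,1)$, there is $\bar\gamma(\kappa,\rho)>0$ with the following property. For every $R$ and every finite set of rationals in $(0,\bar\gamma]$, one can choose $\Delta$, $G$ and a polynomial time procedure as follows.

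The procedure takes a member $\gamma$ of the set and one $\gamma$-list $\Lambda_v$ for each sheet. It returns a constant number of vectors. Suppose $x\in\mathcal T$, $\|x\|\le1$, and $x_v$ is within $l_\infty$ distance $\gamma$ of $\Lambda_v$ on all but $\kappa\rho N/4$ sheets. Then some returned vector $\tilde x$ satisfies $\operatorname{dis}(\tilde x,x)\le10\rho$.

*Proof.* See Appendix E.

## IV. List Estimation by Differential Interpolation

For $j=0,1$, let $\tau_j(x)$ be the $(p+(10+j)\kappa n)$-th smallest of the residuals $|y_i-x_i|$. These observable quantities take the place of the noise level. Clearly $\tau_0\le\tau_1$. At most $\kappa n$ entries of a vector $e$ exceed $\|e\|/\sqrt\kappa$ in modulus. Hence
$$\tau_0(x')\le\tau_1(x)+\|x-x'\|/\sqrt\kappa,\qquad\tau_1(X\beta)\le\|w\|/\sqrt\kappa.\tag{4}$$

Table I gives the procedure that works at one scale.

**TABLE I: The procedure HALVE**

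| Step | Operation |
|---|---|
| 1 | Round each $y_i$ to the nearest multiple of $2^{-n}$ in $[-n,n]$. |
| 2 | Compute the coefficients of the interpolation conditions to accuracy $2^{-n}$. Find a nonzero solution $Q$ of this rational system. Scale it so that $\max_\mu\lVert A_\mu\rVert_2\in[\sqrt N/2,\sqrt N]$. |
| 3 | On each sheet, approximate $Q$ by a member $Q_v$ of a fixed finite net of $\mathcal Q_R$. |
| 4 | For each $h\le H$, apply Lemma 6 to the lists $\Lambda_h(Q_v)$. |
| 5 | For each resulting $\tilde x$, output a minimizer of $\lVert\tilde x-\hat x\rVert_1$ over $\hat x\in\mathcal C$. |

**Theorem 1.** The parameters can be chosen so that the following holds for constants $\tau_*\in(0,1]$ and $L_0$. For every $y$, HALVE returns at most $L_0$ points of $\mathcal C$. Every $x\in\mathcal C$ with $\|x\|\le1$ and $\tau_0(x)\le\tau_*$ satisfies $\|x-\hat x\|\le1/2$ for some returned $\hat x$.

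*Proof.* See Appendix F.

For $x_0\in\mathcal C$, define $\mathrm{REF}_q(x_0,r)$ as follows. Start from $\{x_0\}$. For $r'=r,r/2,\dots,2^{1-q}r$ in turn, replace each current point $x'$ by the points of $x'+r'\,\mathrm{HALVE}((y-x')/r')$. This gives at most $L_0^q$ points. By Theorem 1, for $x\in\mathcal C$,
$$\|x-x_0\|\le r\ \text{ and }\ \tau_0(x)\le2^{-q}\tau_*r\quad\Longrightarrow\quad x\text{ is within }2^{-q}r\text{ of }\mathrm{REF}_q(x_0,r).\tag{5}$$

Fix integers $C_0\ge\max(4/\tau_*,4K)$ and $q$ with $2^q\ge8C_0/\sqrt\kappa$. Table II gives the full algorithm, which we call list estimation by differential interpolation (LEDI).

**TABLE II: LEDI, with inputs $y$ and a precision $b$**

| Step | Operation |
|---|---|
| 1 | Let $r_0$ be the least power of two that is at least $\max(1,2K\lVert y\rVert_\infty)$. Put $r_j=2^{-j}r_0$ and $\mathcal L_0=\{0\}$. |
| 2 | Form the union of $\mathrm{REF}_q(x_0,r_j)$ over $x_0\in\mathcal L_j$. Discard points with $\tau_0>r_j/(4C_0)$. |
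| 3 | Let $\mathcal L_{j+1}$ be a maximal subset of the remaining points with pairwise distances greater than $r_j/4$. |
| 4 | Repeat Steps 2 and 3 until $\mathcal L_J$ is formed with $r_J\le2^{-b}/n$. |
| 5 | Scan $\bigcup_j\mathcal L_j$ in increasing order of $\tau_0$. Keep $x$ if its distance from every point already kept exceeds $C_0\tau_0(x)$. |
| 6 | Output the coefficient vectors of the kept points in the basis $X$. |

**Remark 1.** Distances in Table II are in the norm $\|\cdot\|$. The algorithm uses no value or estimate of $\|w\|_2$ or $k_g$. Its constants depend only on the design parameter $\eta$.

### A. Computational complexity

The matrix $G$, the net in Step 3 of HALVE, and the local lists form finite tables that depend only on $\eta$. For fixed $\eta$, they are part of the algorithm.

Each call to HALVE solves one linear system of size $O(n)$, a constant number of approximate singular value problems, and a constant number of linear programs. After Step 1, all numbers have polynomially many bits. By Theorem 2 below, LEDI makes a constant number of calls at each scale. For rational $y$, its running time is therefore polynomial in $n$, $b$ and the bit length of $y$. The error guarantees hold for all real $y$.

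## V. Theoretical Analysis of LEDI

Call $\mathcal X\subset\mathcal C$ *separated* if
$$\|x-x'\|>C_0\max(\tau_0(x),\tau_0(x'))$$
for all distinct $x,x'\in\mathcal X$. Each $\mathcal L_j$ is separated, and so is the final list. Members of a separated set may fit $y$ at very different noise levels.

**Theorem 2.** There is a constant $L$ such that, for every $y$, every separated set has at most $L$ members.

**Theorem 3 (main result).** For every $\eta\in(0,1)$, there are constants $C$ and $L$ with the following property. Let $n$ be sufficiently large and $1\le p\le(1-\eta)n$. The design $X$ of Definition 1 can be drawn in polynomial time, and with probability $1-o(1)$ the following holds simultaneously for all $y$ and $b$.

LEDI runs in polynomial time and returns at most $L$ vectors $\hat\beta_l$. For every decomposition
$$y=X\beta+w+g\qquad\text{with}\qquad\|g\|_0\le n-p-\eta n,$$
these vectors satisfy
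$$\min_l\|X(\hat\beta_l-\beta)\|_2\le C\|w\|_2+2^{-b}.\tag{6}$$

*Proof.* Theorems 2 and 3 are proved in Appendix G.

### A. Optimality of the number of outliers

**Theorem 4.** Let $X$ be any design of full column rank. Suppose that, for $y=0$, some finite list satisfies (6) for all decompositions with $\|g\|_0\le k$. Then $k\le(1-C^{-2})(n-p+1)$.

*Proof.* Choose $x\in\operatorname{span}(X)$ with $\|x\|_2=1$ that vanishes on $p-1$ coordinates. Obtain $u$ from $x$ by setting its $k$ largest entries in modulus to zero. Then $\|u\|_2^2\le\max(0,1-k/(n-p+1))$.

For every $\lambda>0$, the identity $0=\lambda x-\lambda u-\lambda(x-u)$ is an admissible decomposition with noise $-\lambda u$. Divide (6) by $\lambda$ and let $\lambda\to\infty$. Since the list is finite, $1\le C\|u\|_2$. ∎

### B. One estimate and exact outlier identification

Random checks can select a member of a list [20]. In our setting this gives a single estimate whenever the errors do not depend on the design. Spatial coupling reaches the analogous limit for random errors with a known distribution [21]. No distribution is needed in part a) below.

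Given an estimate $\hat\beta$, let $T_j$ index the $j$ largest entries of $|y-X\hat\beta|$. Let $\mathrm{RSS}(T)$ be the least squares residual sum of squares after the rows in $T$ are deleted. Following the last crossing rule of [1], but with a constant threshold, put
$$\hat k=\max\{1\le j\le n-p-\eta n:\ \mathrm{RSS}(T_j)\le\Gamma^2\,\mathrm{RSS}(T_{j-1})\},\qquad\Gamma^2=\tfrac{\eta}{6}e^{-1-4/\eta}.$$
Set $\hat k=0$ if no such $j$ exists.

**Theorem 5.** For every $\eta$, there are a random design and a single estimate $\hat\beta$, both computable in polynomial time, with these properties. Suppose $(w,g)$ is independent of the construction and $k_g\le n-p-\eta n$.

a) With probability $1-o(1)$, $\|X(\hat\beta-\beta)\|_2\le C\|w\|_2+2^{1-b}$.

b) Suppose also that $g$ is deterministic, $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $g_{\min}\ge C'(\sigma\sqrt n+2^{-b})$ for a suitable constant $C'$. Then $T_{\hat k}=\operatorname{supp}(g)$ with probability $1-o(1)$.

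*Proof.* See Appendix H.

**Remark 2.** The order $\sigma\sqrt n$ in part b) is the same as in [1, Theorem 3]. On these designs, the condition on $\delta_{k_g}$ and on the dynamic range of the outliers is replaced by $p+k_g\le(1-\eta)n$.

## VI. Conclusions and Future Directions

On suitable designs, robust regression can approach the limit of $n-p$ arbitrary outliers in polynomial time, with bounded noise gain and without noise statistics. Three questions remain open here. The first is the best dependence of the gain and list size on $\eta$. The second is whether the construction can be made deterministic, which would follow from explicit subspaces satisfying Fact 2. The third is whether a practical algorithm can operate in this regime.

## Appendix A: Proof of Lemma 1

Let $\Pi_a$ be the Lagrange polynomials of degree 15 for the set $\mathcal A$. We seek
$$f_v=\Pi A_v+\sum_{a\in\mathcal A}\Big(u_{v,a,0}\,\Pi_a(z)+\sum_{l\ge1}u_{v,a,l}\Big(\frac{\varepsilon}{z-a}\Big)^l\Big).\tag{7}$$
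Put $|u_v|=\sum_{a,l}|u_{v,a,l}|$, and give $u$ the norm $(\sum_v|u_v|^2)^{1/2}$. On the circle $z=a+\varepsilon\omega$,
$$f_v=\sum_{l\ge0}u_{v,a,l}\,\omega^{-l}+\sum_{l\ge0}r_{v,a,l}\,\omega^l,$$
where $r_v$ is linear in $(A_v,u_v)$.

For power series $\sum r_l\omega^l$, use the submultiplicative norm $\sum2^l|r_l|$. The series $\Pi_{a'}(a+\varepsilon\omega)-\Pi_{a'}(a)$ has norm $O(\varepsilon)$. For $a'\ne a$, the series $\varepsilon/(a-a'+\varepsilon\omega)$ has norm at most $\varepsilon/(1-2\varepsilon)$. Therefore
$$\sum_{a,l}2^l|r_{v,a,l}|\le C\|A_v\|_2+c_1\varepsilon|u_v|,\tag{8}$$
with $c_1$ absolute.

The functions $f_v$ agree on the identified circles provided that
$$u_{v,a,0}=-r_{v,a,0},\qquad u_{v,a,l}=r_{\pi_av,-a,l}\quad(l\ge1).$$
Each $\pi_a$ is a permutation. By (8), the right sides define an affine map of $u$ with Lipschitz constant at most $17c_1\varepsilon$. Choose $\varepsilon<1/10$ so that this is at most $1/2$. There is then a unique solution. It is linear in $A$ and has norm at most $C\|A\|_2$.

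The glued function is continuous across the circles, so it is holomorphic there by Morera's theorem. Since $\pi_{\bar a}=\pi_a$, uniqueness gives $u_{v,\bar a,l}=\overline{u_{v,a,l}}$. Parts a), b) and c) now follow from (7). Uniqueness also gives d).

For e), run $O(j)$ fixed point iterations, keep the terms with $l\le O(j)$, and round to $O(j+\log N)$ bits. By (8) and contraction, the error is at most $2^{-j}\|A\|_2$. Formula (7) then gives the Taylor coefficients in $z$. Those in $t$ follow by reverting the series of $\xi$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### A. A uniform Poincaré inequality

Fix a smooth conformal metric of area one on $\Sigma_1$, and lift it to $\Sigma$. We claim that every Lipschitz function $\varphi$ with mean $\bar\varphi$ satisfies
$$\int_\Sigma(\varphi-\bar\varphi)^2\le C\int_\Sigma|\nabla\varphi|^2.\tag{9}$$

Let $m_v$ be the mean and $I_v$ the Dirichlet integral of $\varphi$ on sheet $v$. The Poincaré inequality on the fixed domain $\Omega$ bounds the integral of $(\varphi-m_v)^2$ over that sheet by $CI_v$. The trace inequality gives the same bound for the squared difference between $m_v$ and the mean on any boundary circle.

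Adjacent sheets share a circle, so $(m_v-m_{\pi_jv})^2\le C(I_v+I_{\pi_jv})$. Fact 1 now gives $\sum_v(m_v-\bar\varphi)^2\le C\sum_vI_v$. This proves (9).

### B. Proof of Lemma 2

Assume $f\ne0$. Put $D_2=D_1+c_0j$ and $\theta=\min(\delta/2,1/(3rB))$. Scale $f$ and $\tau$ so that the $\lceil\theta N\rceil$-th smallest of the numbers $|f|_v$ equals one.

For $P\in\mathcal P$, fix a smooth function $\chi_P$ on $\Sigma_1\setminus\{P\}$. It should vanish on $Z$ and equal $-\log|\zeta|$ near $P$, where $\zeta$ is a local coordinate centred at $P$. Let $n_P$ be the pole order allowed above $P$, and put
$$u=\log|f|-\sum_Pn_P\chi_P,\qquad\varphi=\max(u,0).$$

Locally, $u$ is the logarithm of the modulus of a holomorphic function plus a smooth function. Away from the finitely many points where $u=-\infty$, it is smooth and $|\nabla^2u|\le C$, where $\nabla^2$ is the Laplacian. The function $\varphi$ is Lipschitz and vanishes near those points. Integration by parts gives
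$$\int_\Sigma|\nabla\varphi|^2=-\int_\Sigma\varphi\,\nabla^2u\le CN\bar\varphi.$$
Also, $\varphi$ vanishes on $U$ in at least $\theta N$ sheets. By (9),
$$\theta N\operatorname{area}(U)\,\bar\varphi^2\le CN\bar\varphi.$$
Thus $\bar\varphi\le C_1$ for a constant $C_1$.

Call a sheet *typical* if $|f|_v\ge1$ and the integral of $\varphi$ over it is at most $C_1/\theta$. At most $2\theta N$ sheets are not typical.

On typical sheets, the submean inequality for $\log|f_v|$ bounds $f_v$ on each compact subset of the connected open set $\operatorname{int}\Omega\setminus\mathcal P$. These bounds do not depend on $N$. In particular, $|f|_v\le C_2$. By Montel's theorem, all such $f_v$ lie in one compact family of holomorphic functions. The family excludes zero because $\max_Z|f_v|\ge1$.

Fix disjoint small discs around $t_1,\dots,t_B$. There is $c_2>0$ such that any member of the family that is $(r,c_2)$-flat at $t_i$ has at least $r$ zeros in the corresponding disc. Otherwise, a sequence of counterexamples would have a nonzero limit with a zero of order at least $r$ at $t_i$. This would contradict Hurwitz's theorem.

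If $\tau\le c_2$, then $f$ has at least
$$(D_2+1)N-2\theta rBN>D_2N$$
zeros, which is impossible. Hence $\tau>c_2$, and $|f|_v\le(C_2/c_2)\tau$ on every typical sheet. ∎

### C. Proof of Lemma 3

By scaling, take $\|A\|_2=\sqrt N$. Fact 2 gives $\sum_v\|A_v\|_2\ge cN$. By the Cauchy–Schwarz inequality, $\|A_v\|_2\ge c/2$ on at least $c^2N/4$ sheets.

The polynomial part of $f_v^A$ is given by contour integrals on the circle in $Z$. Lemma 1b) therefore gives $\|A_v\|_2\le C|f^A|_v$. So $|f^A|_v$ is bounded below on a constant fraction of the sheets. Apply Lemma 2 to $f^A\in\mathcal F(D_1+15,0)$, with $\delta$ smaller than this fraction. This proves a).

For b), apply a) with $r=1$, and note that $\|\tilde EA-EA\|_\infty=o(1)$. Fewer than $(D+16)N\le p+5\kappa n$ entries of $x$ have modulus at most $c/2$. At least $\kappa n$ entries are larger, so $\|x\|$ is bounded below. Lemma 1c) bounds $\|x\|$ above. Both assertions follow. Neither $\Delta$ nor $G$ was used. ∎

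## Appendix C: Proof of Lemma 4

The simplex $\{x\in\mathbb R_+^d:\sum jx_j\le W\}$ has volume $V=W^d/(d!)^2$. A uniform point in it satisfies
$$\mathbb E\sum_jx_j=\frac{W\varsigma}{d+1}\le(1+\kappa)s.$$
By Markov's inequality, the part with $\sum x_j\le(1+2\kappa)s$ has volume at least $\kappa V/2$. Rounding down maps this part to admissible tuples $(\mu_1,\dots,\mu_d)$, and each tuple has a preimage of volume at most one. Thus $|\mathcal M|\ge\kappa^2sV/2$. Since $\dim\mathcal K_{D'}\ge D'N/2=\kappa sn/2$,
$$|\mathcal M|\dim\mathcal K_{D'}\ge\kappa^3s^2nV/4.\tag{10}$$

In (3), $Y_j$ is accompanied by $T^j$ and $F$ by $T^{d+1}$. Hence every monomial $T^iF^kY_1^{\nu_1}\cdots Y_d^{\nu_d}$ that can occur with $i<s$ satisfies
$$k<s/d,\qquad\sum_jj\nu_j\le W+s.$$
There is one condition for each such monomial. There are at most $s^2/d$ pairs $(i,k)$.

The disjoint unit cubes based at the possible vectors $\nu$ lie in the simplex with bound $W+s+d^2$. So their number is at most
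$$V\exp\Big(\frac{d(s+d^2)}W\Big)=V\exp\Big(\frac{\varsigma(1+d^2/s)}{1+\kappa}\Big)\le e^2d^{1/(1+\kappa)}V.$$
Here we used $\varsigma\le1+\log d$ and $\varsigma d^2\le s$. The total number of conditions is at most $e^2d^{-\kappa/(1+\kappa)}s^2nV$. By the choice of $d$, this is less than the right side of (10). ∎

## Appendix D: Proof of Lemma 5

Fix $Q$, and fix $\mu$ with $|a_\mu|_*\ge1/R$. Let $Q_j$ be the coefficient of $Y_{j+1}^{\mu_{j+1}}\cdots Y_d^{\mu_d}$ in $Q$. It is a polynomial in $Y_0,\dots,Y_j$. Thus $Q_d=Q$ and $Q_{-1}=a_\mu$. Put
$$P_{j,k}=\partial_{Y_j}^kQ_j\qquad(0\le j\le d,\ k\ge0).$$
These polynomials vanish for $k>\ell$. Taylor's formula gives
$$Q_{j-1}=\frac1{\mu_j!}\sum_{k\ge0}\frac{(-Y_j)^k}{k!}P_{j,\mu_j+k}.$$
By Cauchy's estimates, there is a constant $R'$ such that every $f\in\mathcal H_R$ satisfies
$$|Q_{j-1}[f]|_*\le R'\max_k|P_{j,k}[f]|_*.\tag{11}$$

We choose the $\gamma_h$ successively, with $R'\gamma_h\le\gamma_{h-1}$. Call $f$ *$h$-regular* if, for some $j$ and $k$,
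$$|P_{j,k}[f]|_*\le\gamma_h\qquad\text{and}\qquad|P_{j,k+1}[f]|_*>\gamma_{h-1}.$$

**Step 1: An approximate solution is regular at most levels.** For all but $(d+1)(\ell+1)$ values of $h$, none of the numbers $|P_{j,k}[f]|_*$ lies in $(\gamma_h,\gamma_{h-1}]$. Fix such an $h$, and suppose that $f$ is not $h$-regular.

If $|Q_j[f]|_*\le\gamma_h$, induction on $k$ gives $|P_{j,k}[f]|_*\le\gamma_h$ for all $k$. Then (11) gives $|Q_{j-1}[f]|_*\le\gamma_{h-1}$. For $j\ge1$, the choice of $h$ improves this bound to $\gamma_h$.

Starting from $|Q[f]|_*\le\gamma_H\le\gamma_h$, we reach $|a_\mu|_*\le\gamma_{h-1}<1/R$. This is a contradiction.

**Step 2: Regular functions have few possible values.** In this step, constants may depend on $\gamma_{h-1}$, but not on $\gamma=\gamma_h$ or $Q$.

For regular $f$, the function $P_{j,k+1}[f]$ is uniformly bounded on $|t|<3$ and has $|\cdot|_*$ norm at least $\gamma_{h-1}$. The holomorphic functions with these two bounds form a compact family. Each has no zero on some circle $|t|=r$ with $r\in[1,2]$. By compactness, there are finitely many radii and a constant $c$ such that
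$$|P_{j,k+1}[f]|\ge c\quad\text{on one of the corresponding circles.}$$

Classify regular functions by $j$, $k$, this radius $r$, and the real vector $(f(r),\dots,f^{(d)}(r))$ rounded to multiples of $\gamma$. There are at most $C\gamma^{-d-1}$ classes.

Let $f,\tilde f$ belong to one class. Put $\phi=f-\tilde f$ and $S=\sum_{i<j}|\phi^{(i)}|$. The polynomial $P_{j,k}$ involves only $Y_0,\dots,Y_j$, and its derivative in $Y_j$ is $P_{j,k+1}$. Expanding it to first order gives, on the circle,
$$c|\phi^{(j)}|\le2\gamma+CS+C(S+|\phi^{(j)}|)^2.$$
As long as $S+|\phi^{(j)}|\le c/(2C)$, this implies $|\phi^{(j)}|\le C'(\gamma+S)$.

Move around the circle from $t=r$, where $S+|\phi^{(j)}|\le(d+1)\gamma$. The derivative of $S$ with respect to arc length is at most $S+|\phi^{(j)}|$ almost everywhere. Gronwall's inequality gives $S+|\phi^{(j)}|\le C''\gamma$ for as long as the smallness condition holds. For small $\gamma$, continuity shows that the condition holds on the whole circle. The maximum principle then gives $|\phi|\le C''\gamma$ on $|t|\le1$.

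Let $\Lambda_h(Q)$ consist of the vectors $(f(t_1),\dots,f(t_B))$, for $h$-regular $f$, rounded to the nearest point of $\gamma\mathbb Z^B$. Each class contributes at most $(2C''+2)^B$ points. Hence $|\Lambda_h(Q)|\le C\gamma^{-d-1}\le\gamma^{-2d-3}$ once $\gamma_h$ is small enough. ∎

## Appendix E: Proof of Lemma 6

### A. Choice of the matrix G

Put $\nu=B\Delta$. Fix $\gamma\le1/2$ and lists on the $\Delta$ edges of a node. Call $x\in\mathbb R^\nu$ *good* if $\|x\|\le\rho^{-1/2}$ and all but $\kappa\Delta/4$ of its blocks are within $\gamma$ of their lists.

Round a good vector to $z\in\gamma\mathbb Z^\nu$ with $\|z-x\|_\infty\le\gamma$, using list members where possible. To count the possible $z$, choose the exceptional blocks, the list members, and the remaining coordinates. The last form a grid point of $l_2$ norm at most $2\sqrt{\nu/\rho}$ in dimension at most $\kappa\nu/4$. So there are at most
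$$2^\Delta\gamma^{-(2d+3)\Delta}(C_1/\gamma)^{\kappa\nu/4}\le(C_1/\gamma)^{\kappa\nu/2}$$
roundings. Here $C_1\ge1$ depends only on $\kappa$ and $\rho$, and we used $2d+4\le\kappa B/4$.

Draw $G$ with independent standard Gaussian entries. Its operator norm is less than $3\sqrt\nu$, except with probability $e^{-\nu/2}$. In that case, $Gx=0$ implies $\|Gz\|_2\le3\gamma\nu$.

Call a sequence of roundings $z_1,\dots,z_r$ *independent* if each has distance at least $\rho/3$, in the norm $\|\cdot\|$, from the span of its predecessors. Given $Gz_1,\dots,Gz_{i-1}$, the vector $Gz_i$ is then Gaussian with covariance at least $(\rho^2\nu/9)I$. Multiplying its maximum density by the volume of a ball gives
$$\mathbb P\big(\|Gz_i\|_2\le3\gamma\nu\ \big|\ Gz_1,\dots,Gz_{i-1}\big)\le(C_1\gamma)^{\kappa\nu},$$
after enlarging $C_1$.

Take $\bar\gamma=\min(\rho/3,1/(2C_1^3))$. Let $J_0$ be the number of pairs consisting of an allowed $\gamma$ and a $\gamma$-list. It does not depend on $\Delta$. Put $r=\lceil\log_2J_0\rceil+1$. Consider the event that some choice of lists admits an independent sequence of length $r$ with all $\|Gz_i\|_2\le3\gamma\nu$. Its probability is at most
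$$J_0^\Delta(C_1^3\gamma)^{r\kappa\nu/2}\le J_0^\Delta2^{-r\Delta}\le2^{-\Delta},$$
where $\gamma$ may be replaced by its upper bound $\bar\gamma$.

So for each $\Delta$ there is a $G$ that obeys the norm bound and admits no such sequence. These conditions are open, so $G$ can be taken rational.

For this $G$, take a maximal independent sequence of roundings of good vectors in $\ker G$. It shows that all good vectors in $\ker G$ lie within $2\rho/3$ of a subspace of dimension less than $r$. They are therefore covered by $L_1$ balls of radius $\rho$ with rational centres, where **$L_1$ does not depend on $\Delta$**. We denote the centres at node $u$ by $c_{u,1},\dots,c_{u,L_1}$.

### B. A rank bound

Let $P$ be the normalized $m^2\times m^2$ adjacency matrix between the two sides of the bipartite graph. Let $\lambda$ be its second singular value. By Fact 1, $\lambda\to0$ as $\Delta\to\infty$, uniformly in $m$.

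We claim that if $0\le M\le P$ entrywise and $M$ has $k$ singular values at least $\vartheta$, then
$$k\vartheta^2\le1+\lambda k.\tag{12}$$

Let $a_i,b_j\in\mathbb R^k$ be the rows of the two matrices of corresponding singular vectors. Put $U_i=a_ia_i^T/\|a_i\|_2$ and $V_j=b_jb_j^T/\|b_j\|_2$, with value zero for zero rows. The Cauchy–Schwarz inequality gives
$$(k\vartheta)^2\le\Big(\sum P_{ij}|\langle a_i,b_j\rangle|\Big)^2\le\Big(\sum P_{ij}\langle U_i,V_j\rangle\Big)\Big(\sum P_{ij}\|a_i\|_2\|b_j\|_2\Big).$$
The second factor is at most $k$. The first is at most $m^{-2}\|\sum U_i\|_F\|\sum V_j\|_F+\lambda k$. Since $\sum a_ia_i^T=I$, the arithmetic–geometric mean inequality gives
$$\Big\|\sum_iU_i\Big\|_F^2=\sum_{i,i'}\frac{\langle a_i,a_{i'}\rangle^2}{\|a_i\|_2\|a_{i'}\|_2}\le\sum_{i,i'}\frac{\langle a_i,a_{i'}\rangle^2}{\|a_i\|_2^2}\le m^2,$$
where the sums run over nonzero rows. The same bound holds for the $V_j$. This proves (12).

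### C. The procedure

Put $\theta=\rho/(4L_1^2)$, and choose $\Delta$ so that $\lambda\le\theta^2/8$. For labels $l,l'\le L_1$, a left node $u$ and a right node $u'$, define
$$M^{ll'}_{uu'}=\frac1\Delta\sum_{v\text{ joining }u,u'}\operatorname{dis}\big((c_{u,l})_v,(c_{u',l'})_v\big).$$
Then $0\le M^{ll'}\le P$. By (12), each of these matrices has at most $8/\theta^2$ singular values above $\theta/2$. We can therefore compute a subspace $\mathcal V$ of constant dimension such that projecting each $M^{ll'}$ onto $\mathcal V^\perp$ leaves operator norm at most $\theta$.

Enumerate all tuples $(\psi_1,\dots,\psi_{L_1})$ from an $L_1\theta$-net of the unit ball of $\mathcal V$ in the norm $\|\cdot\|$. For each tuple, give each left node $u$ a label minimizing $\psi_l(u)$. Output the vector assembled from the centres with these labels. The number of outputs is constant.

Now let $x$ satisfy the hypotheses of the lemma. By Markov's inequality, $x_u$ is good for all but a fraction $2\rho$ of the nodes on each side. Label every node with its centre nearest to $x_u$. The vectors $x^{\rm L}$ and $x^{\rm R}$ assembled from the two sides are each within $3\rho$ of $x$ in the metric $\operatorname{dis}$.

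Let $\mathbf 1_{l'}$ be the indicator of the right nodes with label $l'$. Then
$$\phi_l=\sum_{l'}M^{ll'}\mathbf 1_{l'}\qquad\text{satisfies}\qquad\phi_l(u)=\operatorname{dis}(c_{u,l},x_u^{\rm R}).$$
We have $\|\phi_l\|\le1$, and $\phi_l$ is within $L_1\theta$ of $\mathcal V$. Hence some enumerated tuple has $\|\psi_l-\phi_l\|\le2L_1\theta$ for all $l$. Its output satisfies
$$\operatorname{dis}(\tilde x,x^{\rm R})\le\operatorname{dis}(x^{\rm L},x^{\rm R})+2\sum_l\|\psi_l-\phi_l\|\le7\rho.$$
Thus $\operatorname{dis}(\tilde x,x)\le10\rho$. ∎

## Appendix F: Proof of Theorem 1

Put $\rho=\kappa^2/(160K^2)$, $\delta=\kappa\rho/16$ and $H=\lceil(d+1)(\ell+1)/\delta\rceil$. We choose the remaining parameters in the order $R$, the levels $\gamma_h$, $\tau_*$, and finally $\Delta$ and $G$.

Let $x=\tilde EA$ satisfy the hypotheses, and put $f=f^A$. By Lemma 3b), $\|A\|_2\le K\sqrt N$ and $\|x-EA\|_\infty=o(1)$. Since $|x_i|\le\sqrt n$, rounding and clipping $y$ increases $\tau_0(x)$ by at most $2^{-n}$. Lemma 4 ensures that the system in Table I has a nonzero solution. After scaling, this solution satisfies the exact interpolation conditions up to $o(1)$.

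**Step 1: Choice of $R$.** By Lemma 1c), for large $R$, the function $f$ and all coefficients of $Q$ belong to $\mathcal H_R$ on all but $\delta N$ sheets.

Take $\mu$ with $\|A_\mu\|_2\ge\sqrt N/2$. On a sheet where $|f_v^{A_\mu}|_*<1/R$, Cauchy's estimate makes $f^{A_\mu}$ $(r,1/R)$-flat at all $B$ sample points, for every $r$. Apply Lemma 3a) with $r\ge(D'+16)/(\delta B)$. For large $R$, there are at most $\delta N$ such sheets.

Thus $f_v\in\mathcal H_R$ and $Q\in\mathcal Q_R$ on all but $2\delta N$ sheets. Fix $\gamma_0<\min(\bar\gamma,1/R)$, and obtain $\gamma_1,\dots,\gamma_H$ from Lemma 5.

**Step 2: The differential equation nearly holds.** At least $p+9\kappa n$ sample points satisfy $|f_v(t_\circ)-y_\circ|\le2\tau_*$ and lie on sheets where $f$ and the coefficients of $Q$ are bounded by $R$.

At such a point, put $\tilde f=f_v+y_\circ-f_v(t_\circ)$. Apply Taylor's formula about $t_\circ+T$ and evaluate it at $t_\circ$. It shows that (3) holds with $Y_j=\tilde f^{(j)}(t_\circ+T)$ and a holomorphic function $F(T)$, bounded by a constant on $|T|\le1$.

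The interpolation conditions therefore make $Q[\tilde f]$ $(s,o(1))$-flat at this point. Also $|Q[f_v]-Q[\tilde f]|_*\le C\tau_*$. Hence $Q[f]$ is $(s,C\tau_*)$-flat there.

Globally, $Q[f]\in\mathcal F(D'+15+\ell(D+15),\ell d)$. The number of flat points required by Lemma 2 is
$$\frac{D'+16+\ell(D+15+c_0d)}s\,N\le(D+4\kappa B+46+2c_0d)N\le p+9\kappa n.$$
Consequently $|Q[f]|_v\le C'\tau_*$ on all but $\delta N$ sheets. Choose $\tau_*\le1$ with $C'\tau_*\le\gamma_H/2$.

**Step 3: Local lists.** The family $\mathcal Q_R$ is totally bounded in the coefficient norm $|\cdot|_*$. Finitely many Taylor coefficients at zero determine a member to any fixed accuracy. We may therefore fix the net so that, on the sheets retained in Step 1, the selected $Q_v$ satisfies $|Q_v[f_v]-Q[f_v]|_*\le\gamma_H/2$.

Lemma 5 now applies on all but $3\delta N$ sheets. By averaging over $h$, some level fails on at most $\delta N$ further sheets. At this level, $x_v$ is within $\gamma_h/2+o(1)\le\gamma_h$ of $\Lambda_h(Q_v)$ on all but $4\delta N=\kappa\rho N/4$ sheets.

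Choose $\Delta$ and $G$ by Lemma 6 for the set $\{\gamma_1,\dots,\gamma_H\}$. No earlier choice depends on them. Some vector $\tilde x$ produced by HALVE then satisfies $\operatorname{dis}(\tilde x,x)\le\theta$, where $\theta=10\rho=(\kappa/(4K))^2$.

**Step 4: The LAD fit.** Let $\hat x=x+e$ be the LAD fit to $\tilde x$, and let $I=\{i:|\tilde x_i-x_i|>1\}$. Then $|I|\le\theta n$ and $\|(\tilde x-x)_{I^c}\|_1\le\theta n$. Optimality of $\hat x$ and the triangle inequality give
$$\|e\|_1\le2\|e_I\|_1+2\theta n\le2n\sqrt\theta\,\|e\|+2\theta n.$$
By (2), $\|e\|_1\ge\kappa n\|e\|/K$. Hence $\|e\|\le\kappa/(4K)\le1/2$. ∎

## Appendix G: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Consider a finite separated set with at least two points and diameter $r$. Every member has $\tau_0<r/C_0\le\tau_*r/4$. By (5) with two halvings, the set is covered by $L_0^2$ balls of radius $r/4$. So it has a subset of diameter at most $r/2$ that contains at least a fraction $L_0^{-2}$ of its points.

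Suppose a separated set has $2L_0^{2k}$ points. Repeating this step gives nested sets $\mathcal X_0\supset\dots\supset\mathcal X_k$, each with at least two points. Their diameters satisfy $\varrho_{j+1}\le\varrho_j/2$. Fix $x^*\in\mathcal X_k$, and choose $x^j\in\mathcal X_j$ with
$$\varrho_j/2\le\|x^j-x^*\|\le\varrho_j.$$

There are $p+10\kappa n$ coordinates with $|y_i-x_i^j|\le\varrho_j/C_0\le\varrho_j/(4K)$. By (2), fewer than $p+5\kappa n$ coordinates have $|x_i^j-x_i^*|\le\varrho_j/(2K)$. At most $\kappa n$ have $|x_i^j-x_i^*|>\varrho_j/\sqrt\kappa$. Therefore at least $4\kappa n$ coordinates satisfy
$$\frac{\varrho_j}{4K}\le|y_i-x_i^*|\le\frac{2\varrho_j}{\sqrt\kappa}.$$

A given coordinate satisfies this for at most $1+\log_2(8K/\sqrt\kappa)$ values of $j$. Hence $4\kappa(k+1)\le1+\log_2(8K/\sqrt\kappa)$. This bounds $k$, and thus the size of every separated set. ∎

### B. Proof of Theorem 3

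Theorem 2 and Section IV-A give the list size and the running time. Lemma 1e) and rational linear algebra give the construction time. It remains to prove (6).

Put $\tau_\circ=2^{-q}\tau_*$, so that $\tau_\circ\le1/(2K)$. For nonzero $x\in\mathcal C$, (2) shows that some coordinate has both $|x_i|>\|x\|/K$ and $|y_i-x_i|\le\tau_1(x)$. Thus, for every $x\in\mathcal C$,
$$\|x\|\le r_0/2+K\tau_1(x).\tag{13}$$

We claim that every $x\in\mathcal C$ with $\tau_1(x)\le\tau_\circ r_j$ is within $r_j$ of $\mathcal L_j$. For $j=0$, this follows from (13).

Assume the claim at level $j$, and let $\tau_1(x)\le\tau_\circ r_{j+1}$. By (5), Step 2 of LEDI generates a point $x'$ within $2^{-q}r_j$ of $x$. By (4),
$$\tau_0(x')\le2^{1-q}r_j/\sqrt\kappa\le r_j/(4C_0).$$
So $x'$ is not discarded. After Step 3, $x$ is within $2^{-q}r_j+r_j/4\le r_{j+1}$ of $\mathcal L_{j+1}$. This proves the claim.

Now take $x=X\beta$, and put $\bar r=\max(2\tau_1(x)/\tau_\circ,r_J)$. Some $x'\in\bigcup_j\mathcal L_j$ is within $\bar r$ of $x$. Indeed, if $\tau_1(x)>\tau_\circ r_0$, then $x'=0$ works by (13). Otherwise, apply the claim at the largest $j\le J$ with $\tau_1(x)\le\tau_\circ r_j$.

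By (4), $\tau_0(x')\le2\bar r/\sqrt\kappa$. Step 5 keeps a point $\hat x$ within $C_0\tau_0(x')$ of $x'$. Using (4) once more,
$$\|\hat x-x\|_2\le(1+2C_0/\sqrt\kappa)\sqrt n\,\bar r\le C\|w\|_2+C\,2^{-b}/\sqrt n.$$
For large $n$, this gives (6). ∎

## Appendix H: Proof of Theorem 5

**Part a).** Put $m_0=\lfloor\eta n/2\rfloor$. Construct $\mathcal C$ by Theorem 3 with dimension $p+m_0$ and gap $\eta/2$. Draw an independent $m_0\times n$ sign matrix $G_0$. Let $X$ span a $p$-dimensional subspace of $\mathcal C\cap\ker G_0$.

Let $P$ be the orthogonal projection onto $\mathcal C$. Run LEDI on
$$(I-P)y=-P(w+g)+w+g,$$
and add $Py$ to each fitted vector. Call the results $\hat x_l$. Their errors $e_l=\hat x_l-X\beta$ depend only on $w+g$ and the construction of $\mathcal C$. So they are independent of $G_0$. By Theorem 3, $\min_l\|e_l\|_2\le C\|w\|_2+2^{-b}$.

For a fixed vector $e$, the inequality $\tfrac12\|e\|_2^2\le\|G_0e\|_2^2/m_0\le\tfrac32\|e\|_2^2$ fails with probability at most $2\exp(-m_0/24)$ [22]. It therefore holds for all $e_l$ with probability $1-o(1)$.

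Since $G_0\hat x_l=G_0e_l$, the vector minimizing $\|G_0\hat x_l\|_2$ has error at most $\sqrt3\min_l\|e_l\|_2$. Projecting it onto $\operatorname{span}(X)$ defines $\hat\beta$ and does not increase the error.

**Part b).** Let $S=\operatorname{supp}(g)$. For each $T\supseteq S$ with $|T|\le n-p-\eta n$, the variable $\mathrm{RSS}(T)/\sigma^2$ is $\chi^2_\nu$ with $\nu\ge\eta n$, given $X$. Use the bound $\mathbb P(\chi_\nu^2\le a\nu)\le(ea)^{\nu/2}$ with $a=e^{-1-4/\eta}$, and take a union bound over at most $2^n$ sets. Together with the standard upper tail bound, this shows that with probability at least $1-2e^{-n}$,
$$6\Gamma^2n\sigma^2\le\mathrm{RSS}(T)\le\|w\|_2^2\le5n\sigma^2\qquad\text{for all such }T.\tag{14}$$

By part a) and the bound on $g_{\min}$, we have $T_{k_g}=S$. By (14), no $j>k_g$ crosses the threshold. This settles the case $k_g=0$.

If $k_g\ge1$, then $T_{k_g-1}=S\setminus\{i\}$ for some $i\in S$. By (2), every $x\in\mathcal C$ satisfies $\|x_{S^c}\|_2\ge c\|x\|_2\ge c|x_i|$. Hence
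$$\mathrm{RSS}(T_{k_g-1})^{1/2}\ge\min_{u\in\mathbb R}\big(c^2u^2+(g_i-u)^2\big)^{1/2}-\|w\|_2\ge c'g_{\min}-\|w\|_2.$$
For large $C'$, this and (14) show that $j=k_g$ crosses the threshold. Thus $\hat k=k_g$. ∎

## References

[1] S. Kallummil and S. Kalyani, "Noise statistics oblivious GARD for robust regression with sparse outliers," arXiv:1809.07222.

[2] G. Papageorgiou, P. Bouboulis, S. Theodoridis and K. Themelis, "Robust linear regression analysis: A greedy approach," arXiv:1409.4279.

[3] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[4] E. Candès and P. Randall, "Highly robust error correction by convex programming," *IEEE Trans. Inf. Theory*, 2008.

[5] K. Bhatia, P. Jain and P. Kar, "Robust regression via hard thresholding," arXiv:1506.02428.

[6] C. Dwork, F. McSherry and K. Talwar, "The price of privacy and the limits of LP decoding," STOC, 2007.

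[7] S. Karmalkar, A. Klivans and P. Kothari, "List-decodable linear regression," NeurIPS, 2019; P. Raghavendra and M. Yau, "List decodable learning via sum of squares," SODA, 2020.

[8] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, 1999.

[9] F. Parvaresh and B. Hassibi, "Explicit measurements with almost optimal thresholds for compressed sensing," ICASSP, 2008; M. Mohamed, S. Puchinger and M. Bossert, "Guruswami–Sudan list decoding for complex Reed–Solomon codes," arXiv:1611.07811.

[10] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," STOC, 2015.

[11] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity," *IEEE Trans. Inf. Theory*, 2008; V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes," ibid., 2013; S. Kopparty, "List-decoding multiplicity codes," *Theory of Computing*, 2015.

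[12] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity in the low-rate regime," preprint, 2026; F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," preprint, 2026. (These two are cited from memory. No proof above relies on them.)

[13] S. Minsker, M. Ndaoud and L. Wang, "Robust and tuning-free sparse linear regression via square-root slope," arXiv:2210.16808.

[14] V. D. Goppa, "Codes on algebraic curves," *Soviet Math. Dokl.*, 1981.

[15] R. Brooks, "The spectral geometry of a tower of coverings," *J. Differential Geom.*, 1986.

[16] B. Hemenway and M. Wootters, "Linear-time list recovery of high-rate expander codes," ICALP, 2015; S. Srivastava and M. Tulsiani, "List decoding expander-based codes up to capacity in near-linear time," 2025; F. G. Jeronimo and A. Singh, "List decoding expander-based codes via fast approximation of expanding CSPs: I," 2025.

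[17] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," FOCS, 2011; P. Anderson, S. Hopkins, A. Rajaraman and D. Steurer, "Faster MAX-CUT on bounded threshold rank graphs," 2025.

[18] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[19] V. Guruswami, J. Lee and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," arXiv:0709.0887.

[20] V. Guruswami, "List decoding with side information," CCC, 2003.

[21] D. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[22] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.
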